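# Exact Safe Opponent Exploitation Is Undecidable in Discounted Perfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe opponent exploitation asks for the best strategy against an opponent model among the strategies that are no more exploitable than a blueprint. On an explicit game tree this is a linear program, and it is usually treated as a variant of equilibrium computation. We show that the two tasks come apart when the game is given by its graph of positions, even with perfect information and no chance moves. We construct one finite game with discount factor $2/3$, one blueprint, and a family of stationary opponents indexed by a single probability $p$. The blueprint can be safely improved exactly when $p$ exceeds a noncomputable real number. The existence of a safe improvement is therefore undecidable, although equilibria of such games are computable in polynomial time. In acyclic perfect information games, which backward induction solves, the same question is PSPACE-complete. We also determine the cost of approximation in these acyclic games when rewards are bounded. An exactly safe strategy within $\epsilon$ of optimal can be found in time $\epsilon^{-1/2}$ times a polynomial in the input size and $\log(1/\epsilon)$. Under the Strong Exponential Time Hypothesis, the exponent $1/2$ cannot be lowered.

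## 1. Introduction

Subgame solving lets an agent refine a precomputed blueprint during play without weakening its worst-case guarantee (Burch et al., 2014; Brown & Sandholm, 2017). Against a flawed opponent, one would like the refinement to win more as well. Ge et al. (2024) formalize this goal as *adaptation safety*: the agent may adapt in any way that leaves it no more exploitable than its blueprint. Their motivation is computational. Exact equilibria are out of reach in large games, so the blueprint is the practical standard of safety.

Their algorithm, OX-Search, uses the opponent model only to estimate how the current subgame was reached. They leave open the design of an adaptation-safe search that also uses predictions of the opponent's future actions. Behind this lies a basic question: **if a game is easy to solve and the opponent model is known exactly, is it easy to exploit the model safely?**

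Existing methods suggest that it is, since they reduce exploitation to solving a gadget game about twice the size of the original (Johanson et al., 2007; Liu et al., 2022; Ge et al., 2024). However, that comparison counts histories. Games with enormous trees are often solvable because many histories lead to the same position. A safe exploiter cannot merge these histories, because it must remember how much it is obliged to guarantee.

We show that this one number can carry an arbitrary computation, and that the answer to the question is no. Our results concern perfect information games given by their position graphs, with stationary blueprints and models. The lower bounds pass to every class of imperfect information games that contains them.

The contributions are as follows.

- **Undecidability in a fixed game.** In one deterministic discounted game with one blueprint, the threshold at which an opponent becomes safely exploitable is a noncomputable number (Theorem 4.4). Only the model varies, so no finite precomputation helps. The blueprint can be exploitable or an exact equilibrium strategy.

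- **PSPACE-completeness in acyclic games.** Deciding whether any safe improvement exists is PSPACE-complete (Theorem 4.6), while one backward pass computes an equilibrium, a best response, or an exploitability.

- **An exactly safe algorithm that uses future predictions.** For acyclic and discounted games, with or without chance, we compute an adaptation-safe strategy within $\epsilon$ of optimal. The dependence on $\epsilon$ is $\epsilon^{-1/2}$ up to logarithms (Theorem 4.7).

- **A matching conditional lower bound.** In acyclic games the exponent $1/2$ is optimal under the Strong Exponential Time Hypothesis, even if safety may be violated by $\epsilon$ (Theorem 4.8).

## 2. Related Works

### 2.1. Safe Opponent Exploitation

McCracken & Bowling (2004) study best responses with bounded exploitability. Johanson et al. (2007) compute them as restricted Nash responses (RNR), which maximize a weighted average of the payoff against the model and the worst-case payoff. Ganzfried & Sandholm (2015) show that an opponent's mistakes can finance deviations from equilibrium. Safety relative to an imperfect baseline appears in Jeary & Turrini (2023) and Ge et al. (2024). Milec et al. (2025) use predictions beyond the search depth, and recover an RNR when their portfolios contain all undominated pure strategies. Li & Huang (2026) certify exploiting strategies before deployment. These works give algorithms and guarantees. To our knowledge, undecidability and PSPACE-hardness have not been shown for safe exploitation in games whose equilibria are easy to compute.

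### 2.2. Complexity of Games on Graphs

The closest problem is beyond worst-case synthesis (Bruyère et al., 2014). It also combines a stochastic opponent model with a worst-case bound, and has algorithms for mean-payoff and shortest-path objectives. Its bound must hold on every play, whereas adaptation safety bounds an expectation.

Chen et al. (2013) prove hardness results for stochastic games with many objectives, including undecidability for deterministic strategies. Brenguier & Forejt (2016) show that discounted turn-based games with two objectives are decidable for randomized strategies. There, both objectives are evaluated against an adversary. Our results show that decidability is lost when one of them is evaluated against a fixed stochastic opponent. Undecidability for partially observed planning (Madani et al., 2003) uses an evolving hidden state, which our games do not have.

Several ingredients are borrowed. Promised payoffs as state variables are standard (Abreu et al., 1990). Culik & Karhumäki (1994) define real functions, including the parabola, by weighted automata that read digits. Encoding Diophantine equations in weighted automata, and making those automata stochastic, are classical (Salomaa & Soittola, 1978; Turakainen, 1969); see Rote (2024) for undecidability with a fixed automaton. Binary running costs give PSPACE-hardness for budget objectives (Haase & Kiefer, 2015). Our algorithm combines polygonal approximation (Rote, 1992) with sparsified dynamic programming (Halman et al., 2014). The new step is to make the tradeoff between safety and exploitation carry these computations, using one additive reward.

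## 3. Notations and Background

### 3.1. Games on Position Graphs

As in Ge et al. (2024), player 2 is the exploiter and player 1 is the opponent. A game has a finite set $S$ of positions, one of which is initial. In each round, at a position $s$:

1. Player 2 chooses a *move* $a$ from a finite set.
2. Player 1 sees it and chooses a *reply* $b$ from a finite set.
3. Player 1 pays player 2 the reward $r(s,a,b)$.
4. The next position is drawn from a distribution $T(\cdot\mid s,a,b)$ on $S\cup\{\bot\}$, where $\bot$ ends the game.

Both players observe everything. Player 2's payoff is $\sum_{t\ge0}\lambda^t r_t$. A game is *discounted* if $0<\lambda<1$. It is *acyclic* if $\lambda=1$ and no position can repeat. It is *deterministic* if every $T(\cdot\mid s,a,b)$ is a point mass.

### 3.2. Strategies and Values

Strategies may randomize and depend on the whole history. A *stationary* strategy depends only on the current position and, for player 1, the current move. The blueprint $\sigma$ and the opponent model $\hat\tau$ are stationary. In computational problems all numbers are rational and written in binary, and $L$ is the total length of the game, blueprint and model.

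Let $u_s(\sigma',\tau)$ be player 2's expected payoff from $s$. Define

$$W_s(\sigma')=\inf_\tau u_s(\sigma',\tau),\qquad U_s(\sigma')=u_s(\sigma',\hat\tau),\qquad v_s=\max_{\sigma'}W_s(\sigma').$$

We omit the subscript at the initial position. The exploitability of $\sigma'$ is $\exp(\sigma')=v-W(\sigma')$. Thus $\sigma'$ is *adaptation safe* exactly when $W(\sigma')\ge W(\sigma)$.

In acyclic games, backward induction computes all values in polynomial time. In discounted games both players have optimal pure stationary strategies (Shapley, 1953), so the values are rationals of polynomial length. Value iteration and rounding find them, and an optimal strategy, in time polynomial in $L$ and $1/(1-\lambda)$.

## 4. Complexity of Safe Exploitation

### 4.1. Definition of Safe Gain

**Definition 4.1.** (Safe Gain) The safe gain of a blueprint $\sigma$ against a model $\hat\tau$ is

$$\Gamma=\max\{U(\sigma'):W(\sigma')\ge W(\sigma)\}-U(\sigma).$$

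Two simple devices will be used throughout. For $m\ge w\ge0$, the *contract* $(w,m)$ is a move after which the opponent ends the game by paying either $w$ or $2m-w$. The model picks each reply with probability $1/2$. The contract therefore guarantees $w$ and earns $m$ against the model. A *menu* is a position whose moves are contracts.

**Example 4.2.** Let $\lambda=1$. The opponent chooses between a menu $X$ with contracts $(0,4)$ and $(2,2)$, and a menu $Y$ with the single contract $(1,3)$. The model chooses uniformly. The backward induction blueprint takes $(2,2)$ in $X$, so $W=1$ and $U=5/2$. Since the opponent can hold player 2 to $1$ through $Y$, a guarantee of $1$ in $X$ is enough. Mixing equally in $X$ keeps $W=1$ and raises $U$ to $3$. The safe gain is $1/2$.

In general, player 2 arrives at a position with a *promise* $w$ that it must guarantee. The *frontier* of $s$ is

$$f_s(w)=\max\{U_s(\sigma'):W_s(\sigma')\ge w\},$$

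with value $-\infty$ if $w>v_s$. In particular, $f_\bot$ is $0$ for $w\le0$ and $-\infty$ otherwise.

**Lemma 4.3.** *Each $f_s$ is concave and nonincreasing, and is bounded on $(-\infty,v_s]$. Define the frontiers of replies and moves by*

$$f_{s,a,b}(w)=r+\lambda\max\Big\{\sum_{s'}T(s')f_{s'}(w_{s'}):\ r+\lambda\sum_{s'}T(s')w_{s'}=w\Big\},\tag{1}$$

$$f_{s,a}(w)=\sum_b\hat\tau(b\mid s,a)\,f_{s,a,b}(w).\tag{2}$$

*Here $r$ and $T$ belong to $(s,a,b)$, the sums in (1) range over the support of $T$, and $0\cdot(-\infty)=-\infty$ in (2). Then*

$$f_s=\text{the least concave majorant of }\max_a f_{s,a}.\tag{3}$$

Equation (2) is the source of the hardness. The adversary forces the *same* promise into every reply, and the model *averages* the results. We use the promise as a tape that all branches must read consistently.

### 4.2. Exact Exploitation

A real number is *upper semicomputable* if the rationals above it can be enumerated by an algorithm. Such a number need not be computable.

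**Theorem 4.4.** *Let $p^*\in(0,1)$ be upper semicomputable. There are a deterministic game with rational rewards and $\lambda=2/3$, a pure stationary blueprint, and stationary models $(\hat\tau_p)_{p\in[0,1]}$ such that*

$$\Gamma>0\text{ against }\hat\tau_p\quad\Longleftrightarrow\quad p>p^*.$$

*The models differ at only one decision point, where two replies have probabilities $2p/3$ and $2(1-p)/3$. All other probabilities are fixed rationals. The construction can give the blueprint exploitability $1/3$ or exploitability $0$.*

The theorem thus covers both adaptation safety and the traditional safety based on equilibrium. Its hypothesis on $p^*$ is necessary, because Theorem 4.7 below lets us enumerate the rational instances with $\Gamma>0$.

**Corollary 4.5.** *There are a fixed deterministic discounted game and a fixed blueprint for which no algorithm, given a rational stationary model, always halts and does any one of the following:*

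1. *decides whether $\Gamma>0$;*
2. *returns an adaptation-safe finite-memory strategy with rational probabilities that earns more than the blueprint against the model whenever $\Gamma>0$;*
3. *decides whether the blueprint is an RNR with weight $1/2$, that is, maximizes $(U+W)/2$.*

*If the game is part of the input, whether $\Gamma>0$ is undecidable even against the model that always replies uniformly at random.*

The separation from equilibrium computation has a counterpart in games of bounded length.

**Theorem 4.6.** *Deciding whether $\Gamma>0$ in acyclic games is PSPACE-complete. Hardness holds for one sequence of deterministic games and pure blueprints, of size polynomial in their index, with the instance encoded only in the index and the model.*

Nested OX-Search imposes a safety constraint at each subgame it solves. Requiring $W_s(\sigma')\ge W_s(\sigma)$ after every history does not remove the hardness. In our constructions the blueprint matters at only one position, which is never revisited. Elsewhere it can be the stationary strategy that minimizes every $W_s$, and the additional constraints then hold automatically.

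### 4.3. Approximate Exploitation

The positive gains in these constructions can be very small, so additive approximation remains possible. We compute (1)–(3) backwards and thin each frontier to a few vertices. Only payoffs against the model are rounded. Promises are never rounded, which keeps safety exact.

**Theorem 4.7.** *Suppose that all rewards lie in $[-1,1]$, and let $\epsilon\in(0,1)$. One can estimate $\Gamma$ within $\epsilon$ and compute a strategy $\sigma'$ with*

$$\exp(\sigma')\le\exp(\sigma),\qquad U(\sigma')\ge U(\sigma)+\Gamma-\epsilon.$$

*The running time is $\epsilon^{-1/2}\,\mathrm{poly}(L,\log\frac1\epsilon)$ for acyclic games and $\epsilon^{-1/2}\,\mathrm{poly}(L,\log\frac1\epsilon,\frac1{1-\lambda})$ for discounted games.*

The Strong Exponential Time Hypothesis (SETH) states that for every $\eta>0$ there is a $k$ such that $k$-SAT on $n$ variables has no deterministic $O(2^{(1-\eta)n})$-time algorithm (Impagliazzo & Paturi, 2001).

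**Theorem 4.8.** *Assume SETH and let $\eta\in(0,1/2)$. For deterministic acyclic games with rewards in $[0,1]$, no deterministic algorithm running in time $\epsilon^{-(1/2-\eta)}\,\mathrm{poly}(L,\log\frac1\epsilon)$ does either of the following:*

1. *estimates $\Gamma$ within $\epsilon$;*
2. *outputs the first-move distribution of a strategy $\sigma'$ with $\exp(\sigma')\le\exp(\sigma)+\epsilon$ and $U(\sigma')\ge U(\sigma)+\Gamma-\epsilon$.*

### 4.4. Gadget Games

All rewards in our gadgets are nonnegative. Every strategy then guarantees $0$, so every frontier is constant on $(-\infty,0]$.

**Exits.** Let $0\le\alpha\le\beta$, and let $E$ be a nonincreasing affine function with $E(\beta)\ge\beta$. The *exit $E$ on $[\alpha,\beta]$* is a reply with reward $0$ that leads to the menu with contracts $(\alpha/\lambda,E(\alpha)/\lambda)$ and $(\beta/\lambda,E(\beta)/\lambda)$. By Lemma 4.3, its frontier is

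$$E(\max\{w,\alpha\})\ \text{ for }w\le\beta,\qquad-\infty\ \text{ for }w>\beta.\tag{4}$$

Through (2), an exit adds an affine function of the promise to the frontier of a move.

**Zooms.** Let $\lambda=2/3$ and $P(w)=4-w^2$. Take $\ell=\lambda^j$ with $j\ge1$, an offset $c\in[0,1-\ell]$, and a distribution $\mu$ on a list of positions. The *zoom* $Z(c,\ell,\mu)$ is a move with the following replies.

1. For each listed position $s'$, one reply pays $c$ and leads to $s'$ after $j-1$ forced rounds with reward $0$. The model gives it probability $\ell\mu(s')$.
2. One reply, with model probability $1-\ell$, is the exit on $[c,c+\ell]$ given by
$$E(w)=\frac{4(1-\ell^2)-\ell c+c^2-2cw}{1-\ell}.$$

For a position with $v_s\ge1$, let $\delta_s=f_s-P$ on $[0,1]$, and write $\delta_\mu=\sum_s\mu(s)\delta_s$.

**Lemma 4.9.** *The zoom is well defined. If every listed position has value at least $1$, the frontier $g$ of the zoom satisfies*

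$$g(c+\ell z)=P(c+\ell z)+\ell^2\delta_\mu(z)\qquad(0\le z\le1).\tag{5}$$

*It is constant to the left of $c$ and equals $-\infty$ to the right of $c+\ell$.*

A zoom reproduces the parabola and places a small copy of the deviation $\delta_\mu$ on it. Zooms on disjoint intervals read the digits of the promise, while the model's probabilities act as the transitions of an automaton. Zooms on overlapping intervals let player 2 steer the promise to any dyadic rational. Together they make a safe gain possible exactly when the automaton accepts some word.

## 5. Conclusion

On position graphs, solving a game does not make it easy to exploit an opponent safely. With predictions of future actions, the existence of a safe improvement is undecidable in discounted perfect information games and PSPACE-complete in acyclic ones. Exact safety is still affordable in these games if one accepts an additive loss in profit, and in the acyclic case the exponent $1/2$ is optimal under SETH.

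Two questions remain. (I) With private information the promise becomes a vector of counterfactual values. Our algorithm does not cover this case, and we do not know the optimal exponent. (II) Our steering argument uses the fact that $1/\lambda$ is not an integer. We do not know whether deterministic games with $\lambda=1/2$ are decidable.

## A. Proofs

### A.1. Proof of Lemma 4.3

*Proof.* The strategy space is compact in the product topology. Both $U_s$ and $W_s$ are continuous, being uniform limits of their finite-horizon versions, so the maxima are attained. Boundedness and monotonicity are immediate. Mixing two strategies with a private coin averages $U_s$ and gives at least the average of $W_s$. By Kuhn's theorem the mixture is equivalent to a behavior strategy. Hence $f_s$ is concave.

A strategy consists of a first-move distribution and independently chosen continuations $\sigma'_{abs'}$. Since the opponent observes the history,

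$$W_s(\sigma')=\sum_a\sigma'(a)\min_b\Big[r+\lambda\sum_{s'}T(s')W_{s'}(\sigma'_{abs'})\Big].$$

The same formula holds for $U_s$, with the minimum replaced by the $\hat\tau$-average. Optimizing the continuations after $(a,b)$ gives (1). A strategy that starts with $a$ guarantees $w$ exactly when it does so after every reply, including replies of model probability zero. So the best such strategy earns (2).

Finally, $f_s$ is concave and dominates every $f_{s,a}$. Conversely, the pair $(W_s,U_s)$ of any strategy is a convex combination of points on or below the graphs of the nonincreasing functions $f_{s,a}$. This proves (3). ∎

### A.2. Proof of Lemma 4.9

*Proof.* The function $E$ is nonincreasing. Since $c\le1-\ell$,

$$E(c+\ell)=4(1+\ell)-\frac{c(c+3\ell)}{1-\ell}\ge4+\ell-c\ge c+\ell,$$

so the exit exists. For $w=c+\ell z$, the reply leading to $s'$ has frontier $c+\ell f_{s'}(z)$. For $z\in[0,1]$, equations (2) and (4) give

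$$g(w)=\ell c+\ell^2\big(4-z^2+\delta_\mu(z)\big)+4(1-\ell^2)-\ell c+c^2-2cw.$$

Substituting $\ell^2z^2=(w-c)^2$ gives (5). For $w\le c$ every reply has a constant frontier. For $w>c+\ell$ the exit has frontier $-\infty$. ∎

### A.3. Proof of Theorem 4.4

*Proof.* **Step 1: an automaton with threshold $p^*$.** We use the theorem that every computably enumerable set of tuples of natural numbers is Diophantine (Matiyasevich, 1970). It gives an integer polynomial $Q(n_1,\dots,n_k)$ such that, for $n_1,n_2\in\mathbb N=\{0,1,\dots\}$,

$$n_2\ge1\text{ and }n_1/n_2>p^*\quad\Longleftrightarrow\quad Q(n)=0\text{ for some }n_3,\dots,n_k\in\mathbb N.$$

For $p\in[0,1]$ put

$$R_p(n)=pn_2-n_1-n_2Q(n)^2=pR_1(n)+(1-p)R_0(n).$$

If $Q(n)\ne0$, then $R_p(n)\le0$. If $Q(n)=0$, then $R_p(n)>0$ exactly when $p>n_1/n_2$. So $R_p$ takes a positive value on $\mathbb N^k$ exactly when $p>p^*$.

Let $m(n)$ be the row vector of all monomials in $n$ of degree at most $2\deg Q+1$. By the binomial theorem, increasing $n_e$ by one multiplies $m(n)$ on the right by a nonnegative integer matrix $N_e$. Let $C$ be an integer bounding all row sums of these matrices.

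Form a state set $I$ from two copies of the monomials, labeled $0$ and $1$, and an absorbing sink. Let $M_e$ be the stochastic matrix that acts as $N_e/C$ within each copy and sends the remaining probability to the sink. Let $\theta\in\mathbb Q^I$ equal $\xi$ times the coefficients of $R_0$ on copy $0$, $\xi$ times those of $R_1$ on copy $1$, and zero at the sink. Choose the rational $\xi>0$ so that all $|\theta_i|\le1/4$. Let $\mu_p$ put mass $p$ and $1-p$ on the constant monomials of copies $1$ and $0$.

For a word $x$ over $\{1,\dots,k\}$, let $M_x$ be the corresponding matrix product and $n(x)$ its vector of letter counts. Then $\mu_pM_x\theta=\xi C^{-|x|}R_p(n(x))$. Therefore

$$\mu_pM_x\theta>0\text{ for some word }x\quad\Longleftrightarrow\quad p>p^*.\tag{6}$$

**Step 2: positions that run the automaton.** Choose a power $\ell$ of $2/3$ with $\ell\le1/(k+1)$. For $e=0,\dots,k$ put $c_e=e(1-\ell)/k$. The intervals $J_e=[c_e,c_e+\ell]$ have disjoint interiors, $J_0$ starts at $0$, and $J_k$ ends at $1$.

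For $|y|\le1/4$, let $\Lambda_y$ be the piecewise linear function through

$$(0,4),\qquad(1/2,\ 15/4+y),\qquad(1,3).$$

Its two slopes lie in $[-1,0]$ and $[-2,-1]$, so it is the frontier on $[0,1]$ of the menu with these three contracts. It is affine in $y$. If $y\le0$ then $\Lambda_y\le P$, and if $y>0$ then $\Lambda_y(1/2)>P(1/2)$.

Create a position for each $i\in I$, with the following moves:

- a zoom with offset $0$ and scale $\ell$ into the menu for $\Lambda_{\theta_i}$;
- the zooms $Z(c_e,\ell,M_e(i,\cdot))$ for $e=1,\dots,k$, listing the successors of positive probability.

Each of these positions has value at least $1$. Indeed, let player 2 always use the zoom with offset $1-\ell$, and take the right-hand contract after an exit. An infinite play pays $\sum_t(1-\ell)\ell^t=1$. An exit after $t$ continuations pays at least $(1-\ell^t)+\ell^t=1$. So Lemma 4.9 applies.

Call the restriction (5) of a zoom's frontier to its interval a *piece*. On $[0,1]$, the function $f_i$ is the least concave nonincreasing function above its pieces. This follows from (3): any such function, extended by a constant to the left and by $-\infty$ to the right, is concave and dominates all move frontiers.

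Hence $(f_i)_{i\in I}$ is a fixed point of the following operator $\Psi$ on tuples of bounded functions on $[0,1]$. Given $(F_i)$, form the pieces (5) with $F_i-P$ in place of $\delta_i$, and take least concave nonincreasing majorants. Taking majorants is monotone and commutes with adding constants. So $\Psi$ is an $\ell^2$-contraction in the supremum norm.

Let $\mathcal F$ be the set of concave functions $F$ on $[0,1]$ with $F(0)=4$, $F(1)=3$, and all chord slopes in $[-2,0]$. It is closed and convex, and contains every $\Lambda_y$. Suppose that all $F_i\in\mathcal F$. A piece on $[c,c+\ell]$ then equals $\ell^2F((w-c)/\ell)$, for some $F\in\mathcal F$, plus an affine function of slope $-2c$. It is concave, agrees with $P$ at both endpoints, and has slopes in $[-2(c+\ell),-2c]$.

Fill each gap between consecutive intervals with the chord of $P$. On every piece or gap $[\alpha,\beta]$, the slopes now lie in $[-2\beta,-2\alpha]$. The glued function is therefore in $\mathcal F$, and it is the least concave nonincreasing majorant of the pieces.

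Thus $\Psi$ preserves the nonempty closed set $\mathcal F^I$, and its unique fixed point lies there. In particular, each $f_i$ is continuous on $[0,1]$, *equals* its pieces on the intervals $J_e$, and is a chord of $P$ on each gap. Averaging over any distribution $\mu$ on $I$ gives, for $z\in[0,1]$,

$$\begin{aligned}
\delta_\mu(c_e+\ell z)&=\ell^2\delta_{\mu M_e}(z)&&(1\le e\le k),\\
\delta_\mu(\ell z)&=\ell^2(\Lambda_{\mu\theta}-P)(z),\\
\delta_\mu&\le0&&\text{on the gaps.}
\end{aligned}\tag{7}$$

If $\mu M_x\theta>0$ for some word $x$, induction on $|x|$ in (7) shows that $\delta_\mu$ is positive somewhere. If there is no such word, let $d=\max\{0,\sup_{x,z}\delta_{\mu M_x}(z)\}$, which is finite. Then (7) gives $d\le\ell^2d$, so $d=0$. With (6), we obtain

$$\delta_{\mu_p}\text{ is positive somewhere on }[0,1]\quad\Longleftrightarrow\quad p>p^*.\tag{8}$$

**Step 3: steering the promise.** Add a position $s^*$ with four moves:

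- the zooms $Z(j/6,\,2/3,\,s^*)$ for $j=0,1,2$, which return to $s^*$;
- the zoom $Z(0,\,2/3,\,\mu_p)$, which lists both starting states.

The last move is the only place where $p$ appears, and $p$ affects only the model. Always using offset $1/3$ shows, as before, that $v_{s^*}\ge1$.

The initial position $s_0$ has two moves: the zoom $Z(1/6,\,2/3,\,s^*)$ and the contract $(1/2,15/4)$. The blueprint takes the contract. The value of the game is $5/6$, so the blueprint has exploitability $1/3$, and

$$\Gamma=f_{s_0}(1/2)-P(1/2).$$

Suppose that $p\le p^*$, and let $d=\max\{0,\sup\delta_{s^*}\}$. By (5) and (8), every piece at $s^*$ lies below the concave nonincreasing function $P+\frac49d$. Hence $d\le\frac49d$, and $d=0$. Both move frontiers at $s_0$ then lie below the concave function $P(\max\{w,0\})$. So does $f_{s_0}$, and $\Gamma=0$.

Suppose that $p>p^*$. By (3) and (5), for all $z\in[0,1]$ and $j\in\{0,1,2\}$,

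$$\delta_{s^*}(2z/3)\ge\tfrac49\,\delta_{\mu_p}(z),\qquad\delta_{s^*}(j/6+2z/3)\ge\tfrac49\,\delta_{s^*}(z).\tag{9}$$

By (8), the continuity of $\delta_{\mu_p}$ and the first inequality, $\delta_{s^*}$ is positive on an open interval. It is therefore positive at a dyadic rational $z=a/2^t\in(0,1)$. If $t\ge2$, then

$$\frac j6+\frac{2z}3=\frac{j2^{t-2}+a}{3\cdot2^{t-1}}.$$

For one $j\in\{0,1,2\}$ the numerator is divisible by $3$. By the second inequality in (9), $\delta_{s^*}$ is then positive at a multiple of $2^{-(t-1)}$ in $(0,1)$. Repeating this gives $\delta_{s^*}(1/2)>0$. The zoom at $s_0$ maps $1/2$ to itself, so $\Gamma\ge\frac49\delta_{s^*}(1/2)>0$.

**Step 4: an equilibrium blueprint.** Prepend a round in which the opponent either ends the game by paying $1/3$ or proceeds to $s_0$ with reward $0$. The model picks each reply with probability $1/2$. The blueprint guarantees $\min\{\frac13,\frac23\cdot\frac12\}=\frac13$, which is the value of the new game. By (1) and (2), the new safe gain is one third of the old one. ∎

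### A.4. Proof of Corollary 4.5

*Proof.* Let $\mathcal H\subseteq\{1,2,\dots\}$ be the halting set, and put $p^*=1-\sum_{i\in\mathcal H}4^{-i}$. This number is upper semicomputable. Deciding $p>p^*$ for rational $p\in(0,1)$ would let us approximate $p^*$ to any precision and so decide $\mathcal H$. Use the game from Step 3 above. Part 1 follows.

For part 2, the payoff of a rational finite-memory strategy against a rational stationary model is found by solving a rational linear system. Comparing it with $U(\sigma)$ would decide whether $\Gamma>0$.

For part 3, if $p\le p^*$ then every strategy has $U+W\le4-W^2+W\le17/4$, and the blueprint attains this bound. If $p>p^*$, a safe improvement exceeds it.

Finally, for rational $p\in(0,1)$ all model probabilities are positive rationals. Duplicating replies in proportion to them makes the model uniform and leaves (2) unchanged. ∎

### A.5. Proof of Theorem 4.6

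The *hull* of a finite set of points is the least concave nonincreasing function above them. It equals $-\infty$ to the right of the last point.

*Proof of hardness.* Consider a quantified Boolean formula on $x_1,\dots,x_n$, quantified in that order. Its matrix is a nonempty set of clauses, each with at most $k$ literals. Let $\mathcal C$ be the set of all such clauses, so $|\mathcal C|\le(2n+1)^k$. Set

$$h=2^{-n},\qquad c_i=2^{i-1}h,\qquad q=1-\tfrac1{2n},\qquad K=6n+1.$$

Encode a bit string $y$ by $\langle y\rangle=\sum_iy_ic_i$. For $0\le t\le2n$ and $c\in[0,1]$ define

$$P_t(w)=K-q^tw^2,\qquad E_{t,c}(w)=K+2n\,(q^tc^2-qc-2q^tcw).$$

On $[0,1]$, the function $E_{t,c}$ is nonincreasing and lies between $1$ and $8n+1$. It is thus a valid exit on any subinterval. Expanding gives, for $t\ge1$,

$$q\,[c+P_{t-1}(w-c)]+(1-q)E_{t,c}(w)=P_t(w).\tag{10}$$

Positions will have levels $t\in\{0,\dots,2n\}$. A frontier $f$ of level $t$ has *score $Y$ at $w$* if

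$$f(w)=P_t(w)+q^th^2Y\quad\text{and}\quad f(w')\le f(w)-2q^tw(w'-w)\ \text{ for all }w'.$$

**Reading the promise.** Create a position $(C,t,\phi)$ of level $t$ for each $C\in\mathcal C$, $0\le t\le n$ and $\phi\in\{0,1\}$. The flag $\phi$ records whether the bits declared so far satisfy $C$.

At $t=0$ the only move is the contract $(0,K+h^2\phi)$. At $t\ge1$, player 2 declares a bit $y_t$. Write $c=y_tc_t$. One reply, with model probability $q$, pays $c$ and leads to level $t-1$ with the updated flag. The other is the exit $E_{t,c}$ on $[c,\,c+c_t-h]$.

For $y\in\{0,1\}^t$, let $\phi(y)$ be the final flag after declaring $y$. We claim that the frontier of $(C,t,\phi)$ is the hull of the points

$$\big(\langle y\rangle,\ P_t(\langle y\rangle)+q^th^2\phi(y)\big),\qquad y\in\{0,1\}^t.\tag{11}$$

First note that the line through the point for $y$ with slope $-2q^t\langle y\rangle$ exceeds the point for any $y'\ne y$ by

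$$q^t\big[(\langle y'\rangle-\langle y\rangle)^2+h^2(\phi(y)-\phi(y'))\big]\ge0.$$

So the hull interpolates all the points (11) linearly, and has score $\phi(y)$ at $\langle y\rangle$.

The claim holds for $t=0$. If it holds at level $t-1$, then by (2), (4) and (10), the frontier of the move $y_t$ linearly interpolates those points (11) whose top bit is $y_t$. It is constant to their left and $-\infty$ to their right. Equation (3) now gives the claim at level $t$.

**Choosing a clause.** The position $s_{n+1}$ has level $n$ and one move. For each $C\in\mathcal C$ there is a reply with reward $0$ leading to $(C,n,0)$. The model is uniform on the clauses of the formula. This is the only place where the matrix of the formula is used. All replies have the same value $1-h$. By (2), for every assignment $x$, the score of $s_{n+1}$ at $\langle x\rangle$ is the fraction of the formula's clauses that $x$ satisfies.

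**Choosing the assignment.** For $i=1,\dots,n$, the position $s_i$ has level $t=2n+1-i$. Setting $x_i$ pays $c=(1-x_i)c_i$ and leads to $s_{i+1}$.

- If $x_i$ is existential, there is one move for each value. The model continues with probability $q$, and otherwise takes the exit $E_{t,c}$ on $[0,1]$.
- If $x_i$ is universal, there is a single move, with a reply for each value. The model gives each of them probability $q/2$, and otherwise takes the exit $(E_{t,0}+E_{t,c_i})/2$ on $[0,1]$.

Fix $x_1,\dots,x_{i-1}$ and let $w=\sum_{j<i}x_jc_j+\sum_{j\ge i}c_j$. Suppose that $s_{i+1}$ has scores at both $w$ and $w-c_i$. By (10), each move at $s_i$ has at $w$ the score of its continuation, or the average of the two scores in the universal case. The supporting slope is correct because

$$q\cdot\big(-2q^{t-1}(w-c)\big)-2q^tc=-2q^tw,$$

and because an exit's frontier lies below its affine function everywhere. In the existential case, the two moves have parallel supporting lines at $w$. Their least concave majorant therefore has the larger of the two scores.

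By backward induction, $s_1$ has a score $Y$ at $w_0=1-h$. It is obtained from the fraction of satisfied clauses by maximizing over existential variables and averaging over universal ones. Let $\nu$ be the number of universal variables, and put $\gamma=2^{-\nu}/|\mathcal C|$. If the formula is true, then $Y=1$. If it is false, every existential policy violates a clause with probability at least $2^{-\nu}$, so $Y\le1-\gamma$.

**The blueprint.** Let $\kappa=q^{2n}\in[1/4,1]$ and $g=\kappa h^2\gamma/2$. At the initial position, player 2 either enters $s_1$ with reward $0$ or takes the contract

$$\big(w_0,\ P_{2n}(w_0)+\kappa h^2(1-\gamma/2)\big).$$

The blueprint takes the contract. If $\sigma'$ enters with probability $\alpha$, the supporting line of $f_{s_1}$ at $w_0$ gives

$$U(\sigma')-U(\sigma)+2\kappa w_0\big(W(\sigma')-W(\sigma)\big)\le\begin{cases}\alpha g&\text{if the formula is true,}\\-\alpha g&\text{if it is false.}\end{cases}\tag{12}$$

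If the formula is true, entering with promise $w_0$ gains $g$. Hence $\Gamma=g$ for true formulas and $\Gamma=0$ for false ones.

For fixed $k$ the construction takes polynomial time, and all rewards lie in $[0,18n]$. The game and blueprint depend only on $n$, $k$ and the quantifier prefix. Truth is PSPACE-hard for $k=3$ and an alternating prefix (Stockmeyer & Meyer, 1973). ∎

*Proof of membership.* Let $D$ be the product of the denominators of all rewards and transition probabilities, and let $R$ bound the absolute rewards. If at most $t$ rounds remain from $s$, then $f_s$ is the hull of points with abscissas in

$$D^{-t}\mathbb Z\cap[-tR,tR].\tag{13}$$

This follows by induction. The vertices in (1) are translated weighted sums of successor vertices, and (2) and (3) create no new abscissas. So each frontier has at most $2^{\mathrm{poly}(L)}$ vertices.

Split the recursion into polynomially many operations, each acting on at most two vertex lists. Each operation lists candidate points: pairwise weighted sums for (1), interpolated sums at the existing abscissas for (2), or the union for (3). It then removes redundant points by testing pairs and triples. Integer addition, multiplication and comparison use logarithmic space. So each operation uses space polynomial in $L$ and in the logarithm of its input length.

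Keep the ordinates as unreduced fractions. Each operation increases their length by at most a constant factor and an additive $\mathrm{poly}(L)$, so all lists have length $2^{\mathrm{poly}(L)}$. Composing the operations, and recomputing intermediate bits on demand, uses polynomial space. Finally, $W(\sigma)$ and $U(\sigma)$ are computable in polynomial time, and we compare the initial frontier at $W(\sigma)$ with $U(\sigma)$. ∎

### A.6. Proof of Theorem 4.7

*Proof.* We may assume that $1/\epsilon$ is a power of two.

**Thinning a frontier.** Let $f$ be a hull whose vertices lie on a uniform grid with at most $2^B$ steps, where $B\ge1$. Suppose that its finite values vary by at most $\Delta$. We show that, for any integer $k\ge1$, some $O(Bk)$ vertices have a hull with the same domain and vertical error at most $\Delta/k^2$.

On the last grid step $f$ is affine. Divide the rest of the interval between the first and last vertices into at most $B$ blocks. Each block consists of the points whose distance from the right endpoint lies in $[d,2d]$, where $d$ is a power of two times the grid step. By concavity, the slopes in this block have magnitude at most $\Delta/d$.

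Cut the block into $k$ equal parts, and cut it also wherever the slope passes a multiple of $\Delta/(dk)$. This gives $O(k)$ parts. Each has length at most $d/k$ and slope variation at most $\Delta/(dk)$, so any chord within it has error at most $\Delta/k^2$.

Keep the first and last vertices, and the nearest vertex on each side of every cut or block boundary, including the point itself if it is a vertex. Between consecutive kept vertices, either $f$ is affine or the interval lies within one part. This proves the claim.

**Acyclic games.** Let $H\le|S|$ bound the number of rounds, and put $\zeta=\epsilon/(2H)$. Start with $\tilde f_\bot=f_\bot$ and process the positions backwards. At each position $s$:

1. Apply (1)–(3) exactly to the stored functions $\tilde f_{s'}$, obtaining $g_{s,a,b}$, $g_{s,a}$ and $g_s$.
2. Thin $g_s$ with error at most $\zeta$.
3. Round the kept ordinates down to multiples of $\zeta$, and store the hull as $\tilde f_s$.

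The operations (1)–(3) are monotone and commute with a common vertical shift. If at most $t$ rounds remain, induction gives

$$f_s-2t\zeta\le\tilde f_s\le g_s\le f_s.\tag{14}$$

In particular, all these functions are finite on the same set $(-\infty,v_s]$.

All abscissas stay in the grid (13) with $R=1$. We can therefore take $B=\mathrm{poly}(L)$, $\Delta=2H+1$ and $k=\lceil\sqrt{\Delta/\zeta}\,\rceil$. Each stored function has $\epsilon^{-1/2}\mathrm{poly}(L)$ vertices, each of length $\mathrm{poly}(L,\log\frac1\epsilon)$. Operation (1) merges edges by slope, (2) merges breakpoints, and (3) computes a planar hull. This gives the stated running time. By (14), evaluating the stored initial frontier at $W(\sigma)$ and subtracting $U(\sigma)$ estimates $\Gamma$ within $\epsilon$.

The strategy keeps a promise, initially $W(\sigma)$. At position $s$ with promise $w\le v_s$, it acts as follows.

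1. If $w$ lies to the left of the first vertex of $g_s$, it raises $w$ to that vertex.
2. It writes $(w,g_s(w))$ as a mixture of at most two vertices of $g_s$. Each has the form $(w_i,g_{s,a_i}(w_i))$.
3. It samples $i$ from this mixture and plays $a_i$.
4. After the reply $b$, it takes promises $(w_{s'})$ that attain $g_{s,a_i,b}(w_i)$ in (1). It continues with the promise of the realized successor.

The stored lists supply all these quantities. The promise returns to a grid vertex in every round, so its length stays polynomial. By induction, the strategy guarantees $w$ in expectation against every opponent, even one who is told the promises. It earns at least $\tilde f_s(w)$ against the model. With (14), this proves the acyclic case.

**Discounted games.** Compute the values $v_s$ and an optimal stationary strategy. Choose the least $H$ with $2\lambda^H/(1-\lambda)\le\epsilon/2$. Unroll $H$ rounds into an acyclic game on pairs $(s,t)$, multiply the rewards of round $t$ by $\lambda^t$, and pay $\lambda^Hv_s$ at $(s,H)$. Its rewards lie in $[-1,1]$ and its size is $\mathrm{poly}(L,H)$.

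Restricting a strategy to the unrolled game cannot lower its guarantee, and lowers its payoff against the model by at most $\epsilon/2$. Conversely, extending a strategy of the unrolled game by optimal play lowers neither quantity. So it suffices to run the acyclic algorithm with accuracy $\epsilon/2$ and the original promise $W(\sigma)$, and then extend its output. ∎

### A.7. Proof of Theorem 4.8

*Proof.* Apply the construction of Appendix A.5 to a $k$-SAT instance, with every variable existential. Then $\gamma=1/|\mathcal C|$ and

$$g\ge\frac{4^{-n}}{8|\mathcal C|}.$$

Let $\epsilon_0=g/9$. An estimate of $\Gamma\in\{0,g\}$ within $\epsilon_0$ decides satisfiability.

Now let $\sigma'$ satisfy the conditions of part 2 with error $\epsilon_0$. Since $2\kappa w_0\le2$, the left side of (12) is at least $\Gamma-3\epsilon_0=\Gamma-g/3$. So its probability of entering is at least $2/3$ if the formula is satisfiable, and at most $1/3$ otherwise. The first move also decides satisfiability.

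Divide all rewards by $18n$, so that they lie in $[0,1]$, and set $\epsilon=\epsilon_0/(18n)$. For fixed $k$ we have $L=\mathrm{poly}(n)$ and $1/\epsilon\le4^n\,\mathrm{poly}(n)$. Either algorithm would therefore decide $k$-SAT in time

$$2^{(1-2\eta)n}\,\mathrm{poly}(n)=O\big(2^{(1-\eta)n}\big)$$

for every $k$, contradicting SETH. ∎
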